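# Nearly rate optimal sampling of Gaussian time series and the Hellinger modulus of the spectrum

Claude

*Autonomous unpublished manuscript*

The known minimax rates for the memory parameter of a Gaussian time series refer to consecutive observations. In this paper the $N$ observation times may be chosen freely, even sequentially. For spectral densities bounded away from zero, we show that no design separates two of them better, in Hellinger affinity, than a Poisson sample of $O(N)$ frequencies drawn from the spectrum. Conversely, under a Hölder condition on the spectral distribution function, one nonsequential design estimates the mass of every frequency interval as accurately as such a sample does, up to logarithmic factors. Under both conditions, the Hellinger modulus of continuity gives the minimax rate, up to logarithmic factors in the sample size, for every parameter of every model defined by lower and upper envelopes that cross a bounded number of times. For a memory parameter $\alpha\in[0,1)$ and local smoothness $\beta$, the exponent $\beta/(2\beta+1)$ of Giraitis, Robinson and Samarov becomes the exponent $\beta/(2\beta+1-\alpha)$ of Hall and Welsh.

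AMS 2020 *subject classifications.* Primary 62M15; secondary 62G20, 62L05.

*Key words and phrases.* Long range dependence; sampling design; optimal rates of convergence; Hellinger distance; modulus of continuity.

## 1. Introduction.

Suppose that $\{X_t\}_{t=-\infty}^{\infty}$ is a real stationary Gaussian series with unknown mean and covariances $\int_{-\pi}^{\pi}e^{it\lambda}f(\lambda)d\lambda$, and that we can afford to observe it at $N$ times. When these times are $1,\ldots,N$, the attainable accuracy is well understood. In the long memory model

$$f(\lambda)=C|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad |\Delta(\lambda)|\le K_0|\lambda|^\beta,\quad 0<C\le C_0,\quad|\alpha|<1, \tag{1.1}$$

Giraitis, Robinson and Samarov (1997) proved that the optimal rate for $\alpha$ is $N^{-\beta/(2\beta+1)}$. Later work has dealt with unknown $\beta$ (Giraitis, Robinson and Samarov (2000), Andrews and Sun (2004)) and with slowly varying remainders (Soulier (2010)), again for consecutive observations.

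The lower bound of 1997 is related to that of Hall and Welsh (1984), who observe $N$ independent draws from a probability density behaving like (1.1) at the origin. Their optimal rate is $N^{-\beta/(2\beta+1-\alpha)}$, which is faster when $\alpha>0$. Giraitis, Robinson and Samarov (1997, Remarks 2.1 and 2.4) drew attention to this discrepancy. They also observed that, in the theory of Donoho and Liu (1991), an $L_2$ modulus of continuity seems to suit time series better than the Hellinger modulus. The same contrast appears in asymptotic equivalence: a series corresponds to white noise with signal $\log f$ (Golubev, Nussbaum and Zhou (2010)), and an independent sample to white noise with signal $\sqrt f$ (Nussbaum (1996)).

Other observation schemes have been studied from several directions. Masry (1978), Philippe and Viano (2010) and Ould Haye, Philippe and Robet (2019) analyse series sampled along a given renewal process. Zhu and Stein (2005) optimize designs numerically for parametric covariances. The closest earlier work known to us is that of Castro, Lugosi and Savalle (2014) on adaptive detection of correlations, and of Eldar, Li, Musco and Musco (2020) on the number of entries needed to estimate a Toeplitz matrix in spectral norm. Both use independent copies of a Gaussian vector. Here there is only one realization.

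In this paper we show that, for spectral densities bounded away from zero, the difference between the two problems is due to consecutive sampling, and that this holds far beyond (1.1). We consider *band models*, in which $\ell_\theta\le f\le u_\theta$ for an unknown $\theta$, and $f$ is otherwise arbitrary. They include (1.1) and all parametric models. Let $\omega$ be the Hellinger modulus of continuity of the parameter of interest, and $R_N$ the minimax error over all estimators and all sequential designs. Our main result is

$$\tfrac12\,\omega\Big(\frac{c}{\sqrt N}\Big)\ \le\ R_N\ \le\ \omega\Big(K\sqrt{\frac{k\log^5N}{N}}\Big). \tag{1.2}$$

The left inequality requires the $\ell_\theta$ to be bounded away from zero. The right one requires a Hölder condition on the integrals of the $u_\theta$, which permits poles, and $k$ bounds the number of crossings of the envelopes. The bounds (1.2) also hold for a Poisson sample of frequencies with intensity $Nf$. For fixed $k$, therefore, the two problems have the same minimax rates up to logarithmic factors in $N$.

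Section 2 derives the lower bound from an information inequality for arbitrary sequential designs. Section 3 proves the upper bound with one nonsequential design, which depends on the model only through the Hölder exponent. It also gives an oracle inequality for estimating $f$ itself, and examples showing that neither $k$ nor the logarithm can simply be dropped from that bound. Section 4 returns to the memory parameter, and Section 5 contains the proofs of the lemmas.

## 2. The lower bound.

Spectral densities are even and $2\pi$-periodic, and integrals without limits are over $[-\pi,\pi]$. We write

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad F(E)=\int_Ef,\qquad G(E)=\int_Eg.$$

A *design* of size $N$ consists of a random element $\xi$, independent of the series, and measurable rules selecting distinct integers

$$t_i=t_i(\xi,X_{t_1},\ldots,X_{t_{i-1}}),\qquad 1\le i\le N.$$

It is *nonsequential* if the times depend on $\xi$ only. A scheme that uses fewer distinct times is completed arbitrarily. The data are $\xi$ and $Y=(X_{t_1},\ldots,X_{t_N})^T$, and $P_f$ is their law. For lower bounds we may take the mean to be zero. The Kullback-Leibler divergence is denoted by $\mathrm{KL}$.

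THEOREM 1. *Consider any design of size $N$.*

(i) *If $1/f$, $1/g$ and $(f-g)^2/g$ are integrable, then*

$$\mathrm{KL}(P_f,P_g)\le\frac N{4\pi}\sup_x\int\frac{(f(\lambda)-g(\lambda))^2}{g(\lambda)f(\lambda-x)}\,d\lambda. \tag{2.1}$$

(ii) *For all spectral densities $f,g\ge s>0$,*

$$\int\sqrt{dP_f\,dP_g}\ \ge\ \exp\Big(-\frac{Nh^2(f,g)}{2\pi s}\Big). \tag{2.2}$$

*Proof.* For (i) we may condition on $\xi$, so that the times are functions of $Y$. For a real, even, integrable function $a$, let $\Gamma_a$ be the matrix with entries $\int e^{i(t_j-t_l)\lambda}a(\lambda)d\lambda$. For $c\in\mathbb C^N$ put $\hat c(\lambda)=\sum_jc_je^{it_j\lambda}$. Then $c^*\Gamma_ac=\int|\hat c|^2a$.

The matrices $\Gamma_a$ depend on $Y$, and $Y$ need not be Gaussian. The following identity nevertheless holds. We write $\varphi(y;\Gamma)$ for the centred normal density with covariance $\Gamma$.

LEMMA 1. *Let $1/f$ be integrable. Then $\|\Gamma_a\|$ and $\|\Gamma_f^{-1}\|$ are bounded uniformly in the $N$ times. The vector $Y$ has finite second moments and density $p_f(y)=\varphi(y;\Gamma_f)$, where the times are those generated by $y$. Moreover,*

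$$E_f\,Y^T\Gamma_f^{-1}\Gamma_a\Gamma_f^{-1}Y=E_f\,\mathrm{Tr}(\Gamma_f^{-1}\Gamma_a). \tag{2.3}$$

The lemma is proved in Section 5.

Put $D=\Gamma_{g-f}$ and $Z=\Gamma_f^{-1}Y$. Since

$$\Gamma_g^{-1}-\Gamma_f^{-1}=-\Gamma_f^{-1}D\Gamma_f^{-1}+\Gamma_f^{-1}D\Gamma_g^{-1}D\Gamma_f^{-1},$$

we have

$$2\log\frac{p_f}{p_g}(Y)=\log\det(I_N+\Gamma_f^{-1}D)-Z^TDZ+Z^TD\Gamma_g^{-1}DZ.$$

The first term is at most $\mathrm{Tr}(\Gamma_f^{-1}D)$. By (2.3), the first two terms together therefore have nonpositive expectation. Now take $a=(f-g)^2/g$. Because $c^TDZ=\int\hat c\,\overline{\hat Z}\,(g-f)$, the Cauchy-Schwarz inequality gives

$$Z^TD\Gamma_g^{-1}DZ=\sup_{0\ne c\in\mathbb R^N}\frac{(c^TDZ)^2}{c^T\Gamma_gc}\le Z^T\Gamma_aZ.$$

A second application of (2.3) yields

$$2\,\mathrm{KL}(P_f,P_g)\le E_f\,\mathrm{Tr}(\Gamma_f^{-1}\Gamma_a)=E_f\int a(\lambda)\sup_{0\ne c\in\mathbb C^N}\frac{|\hat c(\lambda)|^2}{\int|\hat c|^2f}\,d\lambda .$$

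Let $S(x)=\sum_je^{it_jx}$. The times are distinct, so $\hat c(\lambda)=(2\pi)^{-1}\int\hat c(\lambda-x)S(x)dx$. Using the Cauchy-Schwarz inequality once more, we obtain

$$\mathrm{KL}(P_f,P_g)\le\frac1{8\pi^2}E_f\int|S(x)|^2\int\frac{a(\lambda)}{f(\lambda-x)}\,d\lambda\,dx. \tag{2.4}$$

Since $\int|S|^2=2\pi N$, this proves (i).

For (ii), let $f_0=\min(f,g)$. By Jensen's inequality under $P_{f_0}$, and then by (i),

$$-\log\int\sqrt{dP_f\,dP_g}\le\frac{\mathrm{KL}(P_{f_0},P_f)+\mathrm{KL}(P_{f_0},P_g)}2\le\frac N{8\pi s}\int\frac{(f-g)^2}{\max(f,g)}.$$

The last integral is at most $4h^2(f,g)$. □

A *band model* is a family of sets of spectral densities

$$B_\theta=\{f:\ \ell_\theta\le f\le u_\theta\},\qquad\theta\in\Theta,$$

where $0\le\ell_\theta\le u_\theta$ are even and integrable. Errors are measured by an arbitrary pseudometric $d$ on $\Theta$, which may disregard nuisance components of $\theta$. Choosing the nearest values of $f$ and $g$ at each frequency shows that the minimum of $h^2(f,g)$ over $B_\theta\times B_{\theta'}$ is attained and equals

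$$H^2(\theta,\theta')=\int(\sqrt{\ell_\theta}-\sqrt{u_{\theta'}})_+^2+\int(\sqrt{\ell_{\theta'}}-\sqrt{u_\theta})_+^2. \tag{2.5}$$

The local and global Hellinger moduli are

$$\omega_\theta(\epsilon)=\sup\{d(\theta,\theta'):H(\theta,\theta')\le\epsilon\},\qquad\omega(\epsilon)=\sup_\theta\omega_\theta(\epsilon).$$

Let $R_N$ be the infimum of those $r$ for which some design of size $N$ and some estimator satisfy $P_f\{d(\hat\theta,\theta)>r\}\le1/5$ for all $\theta$ and all $f\in B_\theta$.

THEOREM 2. *Suppose that $\ell_\theta\ge s>0$ for all $\theta$, and let $H^2(\theta_0,\theta_1)\le s/(2N)$. For every design of size $N$ and every estimator there are $i\in\{0,1\}$ and $f\in B_{\theta_i}$ such that*

$$P_f\{d(\hat\theta,\theta_i)\ge d(\theta_0,\theta_1)/2\}\ge1/4 .$$

*In particular, $R_N\ge\frac12\omega(\sqrt{s/(2N)})$.*

*Proof.* Take a pair $f,g$ attaining (2.5), and let $\rho$ be the affinity in (2.2). The total variation distance between $P_f$ and $P_g$ is at most

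$$(1-\rho^2)^{1/2}\le\big(Nh^2(f,g)/(\pi s)\big)^{1/2}<1/2 .$$

The events in the statement, for $i=0$ and $i=1$, cover the sample space. Their probabilities under the respective laws thus add up to at least $1/2$. □

*Remark 2.1.* For $g$ near $f$, the expression in (2.1) with $x=0$ is twice Whittle's approximation to the divergence for consecutive observations. The supremum over $x$ thus bounds what any design can gain. At best, one factor $f(\lambda)$ in the denominator is replaced by the level of the spectrum at other frequencies. This matters where $f$ has a high peak, and it turns the $L_2$ distance of $\log f$ into that of $\sqrt f$.

## 3. Upper bound.

For $A>0$ and $0<\eta\le1$, let $\mathcal G(A,\eta)$ be the class of spectral densities such that

$$F(I)\le A|I|^\eta\quad\text{for every interval }I\subset[0,\pi].$$

The class allows poles of order up to $1-\eta$ at unknown frequencies. It requires neither continuity nor positivity of $f$. Fix an integer $q\ge2$. In this section $K,K_1,\ldots$ denote constants depending only on $A$, $\eta$ and $q$.

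We first describe the design. Put

$$J=\lceil\eta^{-1}\log_2N\rceil,\qquad T=2^J,\qquad\nu=34J+1,$$

and let $M\ge1$ be the largest power of two with $3M\nu(J+1)^2\le N$. If there is no such $M$, then $N$ is bounded and the design is arbitrary. For $0\le j\le J$, let $p_j$ be the probability distribution on the integers proportional to $(1+2^{-j}|t|)^{-q}$.

A *cluster of type $(j,b)$* consists of the times

$$z,\ z+\tau_1,\ \ldots,\ z+\tau_{2b},$$

where $z$ is uniform on $\{1,\ldots,T\}$, the $\tau_i$ have distribution $p_j$, and all are independent. For each $j\le J$ and each $b\in\{1,2,4,\ldots,M\}$ we draw, independently, $\nu$ groups of $M/b$ clusters of type $(j,b)$. This uses at most $3M\nu(J+1)^2\le N$ times. The design is nonsequential and depends only on $N$, $\eta$ and $q$.

THEOREM 3. *For this design and $N\ge2$ there are estimators $\hat F(I)\ge0$, jointly taking finitely many values, such that for every $f\in\mathcal G(A,\eta)$ and every value of the mean, with probability at least $1-1/N$,*

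$$\sup_I\Big|\sqrt{\hat F(I)}-\sqrt{F(I)}\Big|\le\epsilon_N:=\frac{K\log^2N}{\sqrt N}. \tag{3.1}$$

*The supremum is over all intervals $I\subset(0,\pi)$.*

The proof estimates the energy of a filtered series by Monte Carlo, as is done for deterministic signals by Kushilevitz and Mansour (1993) and Gilbert et al. (2002). It also uses the median of means (Nemirovsky and Yudin (1983)). The square roots in (3.1) come from matching the cluster size to the reciprocal of the energy being estimated.

*Proof.* For bounded $N$ we take $\hat F=0$ and $K$ large. So assume that $M$ exists. Then $M\ge N/(KJ^3)$.

A *grid interval* is an open interval $I=(\lambda_1,\lambda_2)\subset(0,\pi)$ whose endpoints are multiples of $\pi/T$. There are at most $4^J$ of them. Fix a smooth function $\psi\ge0$, supported in $[1/2,2]$, with $\sum_{j=-\infty}^\infty\psi^2(2^jx)=1$ for $x>0$. For a grid interval $I$ and $0\le j\le J$ define

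$$\chi_{I,j}(\lambda)=\psi\Big(2^j\frac{(\lambda-\lambda_1)(\lambda_2-\lambda)}{\lambda_2-\lambda_1}\Big),\qquad\lambda\in[-\pi,\pi],$$

$$w_{I,j}(t)=\frac1{2\pi}\int\chi_{I,j}(\lambda)e^{-it\lambda}d\lambda,\qquad v_{I,j}=\int\chi_{I,j}^2f .$$

LEMMA 2. *We have $|w_{I,j}(t)|\le Kp_j(t)$, $\sum_tw_{I,j}(t)=0$ and*

$$0\le F(I)-\sum_{j=0}^Jv_{I,j}\le K/N.$$

Suppressing the indices $I$ and $j$, put

$$W_z=\sum_tw(t)X_{z+t},\qquad Q_z=\sum_tp_j(t)(X_{z+t}-X_z)^2 .$$

Neither quantity involves the mean, and $E|W_z|^2=v$. For a sequence indexed by $z$, write $\|W\|_r=(T^{-1}\sum_{z=1}^T|W_z|^r)^{1/r}$.

LEMMA 3. *With probability at least $1-1/(2N)$, for all grid intervals $I$ and all $j\le J$,*

$$\big|\,\|W\|_2-\sqrt v\,\big|\le KM^{-1/2},\qquad\|W\|_4^2\le K(v+1/M),\qquad\|Q\|_2\le K. \tag{3.2}$$

Both lemmas are proved in Section 5. We now condition on a path of the series satisfying (3.2), so that only the design is random. From a cluster of type $(j,b)$ form

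$$U=\frac1b\sum_{i=1}^b\frac{w(\tau_i)}{p_j(\tau_i)}(X_{z+\tau_i}-X_z),$$

and form $V$ in the same way from $\tau_{b+1},\ldots,\tau_{2b}$. Given $z$, the variables $U$ and $V$ are independent. By Lemma 2 they have mean $W_z$ and second absolute moment at most $|W_z|^2+KQ_z/b$. Averaging over $z$ and using $b\le M$, we get

$$E\,U\bar V=\|W\|_2^2,\qquad E|U\bar V|^2\le K(v+1/b)^2 .$$

Hence the average of $\mathrm{Re}(U\bar V)$ over a group of $M/b$ clusters has standard deviation at most $K(v\sqrt b+1/\sqrt b)/\sqrt M$. By (3.2), its bias as an estimator of $v$ is at most $K(\sqrt{v/M}+1/M)$. This obeys the same bound, because $2\sqrt v\le v\sqrt b+1/\sqrt b$. Put

$$e_b(x)=K_1\frac{x\sqrt b+1/\sqrt b}{\sqrt M}.$$

For $K_1$ large enough, Chebyshev's inequality shows that each group average is within $e_b(v)$ of $v$ with probability at least $3/4$.

Let $\hat v_b$ be the median of the $\nu$ group averages. By Hoeffding's inequality,

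$$|\hat v_b-v|\le e_b(v) \tag{3.3}$$

except with probability $e^{-\nu/8}\le2^{-6J}$. There are at most $4^J(J+1)^2\le2^{4J}$ triples $(I,j,b)$. So (3.3) holds for all of them except with probability $2^{-2J}\le1/(2N)$. Assume from now on that it does.

Let $\hat v$ be the least $x\in[0,\pi A]$ such that $|\hat v_b-x|\le e_b(x)$ for all $b$, with $\hat v=0$ if there is none. By (3.3), $v$ is such an $x$. Thus, with $y=\max(v,\hat v)$, we have $|\hat v-v|\le2e_b(y)$ for every $b$. If $y>1/M$, take for $b$ the largest power of two not exceeding $\max(1,1/y)$. Then $e_b(y)\le K\sqrt{y/M}$, and division by $\sqrt y$ gives

$$|\sqrt{\hat v}-\sqrt v|\le KM^{-1/2}. \tag{3.4}$$

If $y\le1/M$, then (3.4) is immediate. It remains true after $\hat v$ is rounded up to a multiple of $1/M$, which we do.

Finally, set $\hat F(I)=\sum_{j\le J}\hat v_{I,j}$. By (3.4), Lemma 2 and the triangle inequality in $\mathbb R^{J+1}$,

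$$\Big|\sqrt{\hat F(I)}-\sqrt{F(I)}\Big|\le K\sqrt{(J+1)/M}+KN^{-1/2}\le KJ^2/\sqrt N .$$

To any other interval assign the estimate for the largest grid interval that it contains, or zero if there is none. The mass omitted is at most $2A(\pi/T)^\eta\le K/N$, and (3.1) follows. □

We say that a band model has *crossing number* at most $k\ge1$ if, for all $\theta,\theta'$ and all $c>1$, the set $\{\lambda\in(0,\pi):\ell_\theta(\lambda)>c\,u_{\theta'}(\lambda)\}$ is a union of at most $k$ intervals, up to a null set. Let $R_N^*$ be defined like $R_N$, but with the data replaced by a Poisson point process on $(0,\pi)$ with intensity $Nf$.

THEOREM 4. *Consider a band model with crossing number at most $k$ and with all $u_\theta\in\mathcal G(A,\eta)$. Let $N\ge5$.*

(i) *Under the design of Theorem 3 there is an estimator such that, for all $\theta$ and all $f\in B_\theta$,*

$$P_f\Big\{d(\hat\theta,\theta)\le\omega_\theta\Big(K\sqrt{k\log^5N/N}\Big)\Big\}\ge1-1/N .$$

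(ii) *If also $\ell_\theta\ge s>0$ for all $\theta$, then there is $c=c(A,\eta,q,s)>0$ such that*

$$R_N\le2R^*_{N'}\quad\text{and}\quad R^*_N\le2R_{N'}\qquad\text{whenever }1\le N'\le\frac{cN}{k\log^5N}.$$

*Proof.* For nonnegative functions of intervals define the pseudometric

$$h_k(F,G)=\sup\Big(\sum_i\big(\sqrt{F(I_i)}-\sqrt{G(I_i)}\big)^2\Big)^{1/2},$$

the supremum being over collections of at most $k$ disjoint intervals in $(0,\pi)$.

LEMMA 4. (cf. the reverse data processing inequality of Pensia, Jog and Loh (2024)) *Let $0\le\ell\le f$ and $g\le u$. Suppose that $\{\ell>cu\}\cap(0,\pi)$ is a union of at most $k$ intervals, up to a null set, for each $c>1$. Then*

$$\int_0^\pi(\sqrt\ell-\sqrt u)_+^2\le h_k^2(F,G)\log N+N^{-1}\int_0^\pi\ell .$$

Choose for $\hat\theta$ any index whose band contains a density $g$ satisfying (3.1) with $G$ in place of $F$. If there is none, choose an arbitrary index. The choice can be made a function of $\hat F$, and is then measurable because $\hat F$ takes finitely many values.

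On the event (3.1) the true index qualifies, so $h_k(F,G)\le2\sqrt k\,\epsilon_N$. Applying Lemma 4 to each term of (2.5), we get

$$H^2(\theta,\hat\theta)\le16k\epsilon_N^2\log N+4\pi A/N\le K^2k\log^5N/N .$$

This proves (i). Together with Theorem 2 it gives (1.2).

For (ii) it suffices to establish (1.2) for $R_N^*$, since $\omega$ is nondecreasing. The affinity of two Poisson processes with intensities $Nf$ and $Ng$ on $(0,\pi)$ is $\exp(-Nh^2(f,g)/4)$. The proof of Theorem 2 therefore gives $R_N^*\ge\frac12\omega((2N)^{-1/2})$.

If $\Pi(I)$ is the number of points in $I$, then Chernoff's bound gives

$$P\big\{|\sqrt{\Pi(I)}-\sqrt{NF(I)}|>x\big\}\le2e^{-x^2}.$$

Take $x^2=3J$ and sum over the grid intervals. It follows that $\Pi(I)/N$, extended to the other intervals as before, satisfies (3.1) with probability at least $1-1/N$. It takes countably many values, so the proof of (i) applies. □

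The same observations serve for nonparametric estimation of the whole spectral density.

THEOREM 5. *Let $\mathcal M$ be a set of spectral densities which, regarded as a band model with $\ell_\theta=u_\theta$, has crossing number at most $k$. Under the design of Theorem 3 there is an estimator $\tilde f\in\mathcal M$ such that for every $f\in\mathcal G(A,\eta)$, with probability at least $1-1/N$,*

$$h^2(\tilde f,f)\le K\log N\Big(\inf_{g\in\mathcal M}h^2(f,g)+\frac{k\log^4N}N\Big).$$

*Proof.* We use a minimum distance estimator, as in Yatracos (1985). Let $\tilde f\in\mathcal M$ minimize $h_k(\hat F,\tilde F)$ to within $\epsilon_N$. For any $g\in\mathcal M$, the triangle inequality in $L_2(I_i)$ gives $h_k(F,G)\le h(f,g)$. Hence, on the event (3.1),

$$h_k(\tilde F,G)\le2h_k(\hat F,G)+\epsilon_N\le2h(f,g)+3\sqrt k\,\epsilon_N=:\gamma .$$

Considering the single interval $(0,\pi)$, we also get $\int(\tilde f+g)\le K(1+\gamma^2)$. Two applications of Lemma 4 now give $h^2(\tilde f,g)\le K\gamma^2\log N$. The claim follows from the triangle inequality. □

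*Remark 3.1.* The crossing number is finite in the usual models. Suppose that $\theta$ is finite-dimensional and the envelopes are given by fixed formulas in $(\theta,\lambda)$. The formulas may use arithmetic operations, maxima, real powers, exponentials, logarithms, and sines and cosines of bounded arguments. Then $k<\infty$, since such families are definable in the o-minimal structure of van den Dries and Miller (1994). This covers ARMA, fractional ARIMA and seasonal long memory spectra of fixed orders, and bands around them of the type (1.1).

In Theorem 5 one may take squares of piecewise polynomials of fixed degree with $m$ free knots, for which $k=O(m)$. If these approximate $f$ in the distance $h$ at the rate $m^{-\sigma}$, a suitable choice of $m$ gives the rate $N^{-\sigma/(2\sigma+1)}$ up to logarithms.

*Remark 3.2.* The tails of $p_j$ show that, with probability at least $1-1/N$, all the sampled times lie within $KN^{1/\eta+2/(q-1)}$ of the origin. The exponent $1/\eta$ cannot be reduced.

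To see this, take $f=|\lambda|^{\eta-1}$ and $g=(1+\kappa1\{|\lambda|\le1/n\})f$, and observe $n$ consecutive values. The inner integral in (2.4) is at most $K\kappa^2n^{-\eta}(|x|+1/n)^{1-\eta}$, and $|S(x)|\le\min(n,\pi/|x|)$. Hence $\mathrm{KL}(P_f,P_g)\le K\kappa^2$. On the other hand, $\sqrt{G(I)}-\sqrt{F(I)}$ is of order $\kappa n^{-\eta/2}$ for $I=(0,1/n)$. After a common rescaling both densities belong to $\mathcal G(A,\eta)$.

Thus no design confined to a window of length $n$ has uniform error $o(n^{-\eta/2})$ in (3.1). In particular, $N$ consecutive observations give at best $N^{-\eta/2}$.

*Remark 3.3.* Some power of $k$ is needed in Theorem 4, even for sequential designs. Let $P(z)=\sum_{j=1}^m\pm z^j$ be $z$ times a Rudin-Shapiro polynomial, so that $m$ is a power of two and $|P|\le\sqrt{2m}$ on the unit circle. Put

$$f=\frac1{2\pi},\qquad g=f\Big(1+\frac{\mathrm{Re}\,P(e^{i\lambda})}{2\sqrt m}\Big).$$

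This pair has $k\le m+1$, and $h(f,g)$ is bounded away from zero. For any $N$ times, $\|\Gamma_g-I_N\|\le N/(4\sqrt m)$. Under $f$ the vector $Y$ is standard normal, whatever the design. It follows that $\mathrm{KL}(P_f,P_g)=O(N^2/\sqrt m)$ for $N\le\sqrt m$. No design of size $o(m^{1/4})$ separates the two densities.

*Remark 3.4.* We have not tried to minimize the power of the logarithm. For nonsequential designs, however, $\log^5N$ in Theorem 4(i) cannot be replaced by $o(\log N)$.

Let $\eta<1$, $\gamma=c\log N/N$ and $\delta=\gamma^{1/\eta}$. Take $\lfloor\pi/\delta\rfloor$ disjoint intervals $I_\theta\subset(0,\pi)$ of length $\delta$, and put $f_\theta=1+(\gamma/\delta)1\{|\lambda|\in I_\theta\}$. These densities lie in $\mathcal G(\pi+1,\eta)$ and have $k=1$. For large $N$, any two of them satisfy $h^2\ge\gamma$. Under a nonsequential design, the divergence of $P_{f_\theta}$ from the law for $f\equiv1$ is at most $\frac12\mathrm{Tr}(\Gamma_1^{-1}\Gamma_{f_\theta-1})=N\gamma/(2\pi)$. For small $c$, Fano's inequality shows that every estimator misidentifies some $\theta$ with probability at least $1/2$.

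## 4. The memory parameter.

Fix $\beta,C_0,K_0>0$. Let $\mathcal F$ be the class of all densities satisfying (1.1) on $[-\pi,\pi]$, and put

$$r(\alpha)=\frac{\beta}{2\beta+1-\max(\alpha,0)} .$$

In this section constants may depend on the fixed parameters in the statements.

THEOREM 6. (i) *For each $\alpha\in(-1,1)$ there is $c>0$ with the following property. For all large $N$, every design of size $N$ and every estimator,*

$$P_f\{|\hat\alpha-\alpha(f)|\ge cN^{-r(\alpha)}\}\ge1/4$$

*for some $f\in\mathcal F$ with $C\ge C_0/2$ and $|\alpha(f)-\alpha|\le2cN^{-r(\alpha)}$.*

(ii) *Let $0<c_0\le C_0$ and $0<\alpha_1<1$. Under the design of Theorem 3 with $\eta=1-\alpha_1$ there is an estimator such that, for all large $N$ and all $f\in\mathcal F$ with $C\ge c_0$ and $0\le\alpha(f)\le\alpha_1$,*

$$P_f\big\{|\hat\alpha-\alpha(f)|\le K(\log^5N/N)^{r(\alpha(f))}\big\}\ge1-1/N .$$

*Proof.* (i) We use a perturbation of the kind employed by Hall and Welsh (1984) and Giraitis, Robinson and Samarov (1997). Define $\delta$ by $\delta^\beta=N^{-r(\alpha)}$. Let $\gamma=\kappa\delta^\beta$ with $0<\kappa\le\beta K_0$, and put

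$$f=C_0|\lambda|^{-\alpha},\qquad g=f\max(1,\delta/|\lambda|)^\gamma=C_0\delta^\gamma|\lambda|^{-\alpha-\gamma}\max(1,|\lambda|/\delta)^\gamma .$$

For $x\ge1$ and $\gamma\le\beta$ we have $x^\gamma-1\le\gamma x^\beta/\beta$. Hence, for large $N$, $g\in\mathcal F$ with memory parameter $\alpha+\gamma$ and scale $C_0\delta^\gamma\ge C_0/2$. The function $(f-g)^2/g$ vanishes for $|\lambda|>\delta$, and for $|\lambda|\le\delta$ it is at most

$$\gamma^2\log^2(\delta/|\lambda|)\,(\delta/|\lambda|)^\gamma f(\lambda). \tag{4.1}$$

If $\alpha\ge0$, then $1/f$ is bounded, and the integral in (2.1) is at most $K\gamma^2\delta^{1-\alpha}$. If $\alpha<0$, bound $f(\lambda)$ in (4.1) by $C_0\delta^{-\alpha}$. The resulting function and $1/f$ both decrease in $|\lambda|$. By the Hardy-Littlewood rearrangement inequality, the resulting integral is largest at $x=0$, where it is at most $K\gamma^2\delta$.

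In both cases $\mathrm{KL}(P_f,P_g)\le K\kappa^2$. For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. The claim follows as in Theorem 2, with $c=\kappa/2$.

(ii) Take $\theta=(C,\alpha)\in[c_0,C_0]\times[0,\alpha_1]$, $d(\theta,\theta')=|\alpha-\alpha'|$ and

$$\ell_\theta=C|\lambda|^{-\alpha}(1-K_0|\lambda|^\beta)_+,\qquad u_\theta=C|\lambda|^{-\alpha}(1+K_0|\lambda|^\beta).$$

All the $u_\theta$ lie in $\mathcal G(A,1-\alpha_1)$ for some $A$. A nonzero linear combination of four powers has at most three positive zeros, so $k\le4$. By Theorem 4 it remains to prove that $\omega_\theta(\epsilon)\le K\epsilon^{2r(\alpha)}$ for small $\epsilon$, uniformly in $\theta$.

Let $f\in B_\theta$, $g\in B_{\theta'}$ and $h(f,g)\le\epsilon$. Define $\delta$ by $\delta^{2\beta+1-\alpha}=\epsilon^2$. We have

$$F((0,x))=\frac{Cx^{1-\alpha}}{1-\alpha}\big(1+O(x^\beta)\big),$$

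and likewise for $G$. For $I=(0,\delta)$ and $I=(0,2\delta)$ it follows that

$$|\sqrt{G(I)}-\sqrt{F(I)}|\le\epsilon\le K\delta^\beta\sqrt{F(I)} .$$

Taking the ratio of the masses of the two intervals, we get $2^{1-\alpha'}=2^{1-\alpha}(1+O(\delta^\beta))$. Hence $|\alpha-\alpha'|\le K\delta^\beta=K\epsilon^{2r(\alpha)}$. □

*Remark 4.1.* For $\alpha>0$ the choice of times gains a power of $N$, and the optimal exponent is that of Hall and Welsh. It tends to the parametric exponent $1/2$ as $\alpha\to1$, however small $\beta$ is.

For $\alpha\le0$, no design improves on the consecutive rate. When $\alpha<0$ that rate is faster than the rate of Hall and Welsh. So the comparison with a sample from the spectrum does need the assumption that $f$ is bounded away from zero.

*Remark 4.2.* Other parameters are treated by computing their modulus. For example, let $f_\theta(\lambda)=\big||\lambda|-\theta\big|^{-\alpha}$ with $\theta\in[1,2]$ and fixed $\alpha\in(0,1)$. Here $k=1$, and a change of variable shows that $h^2(f_\theta,f_{\theta'})$ is of order $|\theta-\theta'|^{1-\alpha}$. By (1.2), the optimal rate for the location of the pole is $N^{-1/(1-\alpha)}$ up to logarithms. This is the rate known for a singularity of a probability density (Ibragimov and Has'minskii (1981)).

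## 5. Proof of lemmas.

*Proof of Lemma 1.* From $|\hat c|^2\le N|c|^2$ we get $\|\Gamma_a\|\le N\int|a|$. Each $c_j$ is a Fourier coefficient of $\hat c$, so

$$|c_j|^2\le(2\pi)^{-2}\int|\hat c|^2f\int1/f .$$

Therefore $\|\Gamma_f^{-1}\|\le N(2\pi)^{-2}\int1/f$.

Fix a sequence $\mathbf t$ of $N$ distinct times. The design selects $\mathbf t$ exactly when the vector $(X_t)_{t\in\mathbf t}$ belongs to the set of those $y$ that generate $\mathbf t$. On that event this vector equals $Y$. Summing over the countably many $\mathbf t$ shows that $p_f$ is the density of $Y$.

By the uniform bounds, for all small $|\epsilon|$ and all choices of times,

$$\tfrac34\Gamma_f\le\Gamma_f+\epsilon\Gamma_a\le\tfrac54\Gamma_f .$$

Put $p^\epsilon(y)=\varphi(y;\Gamma_f+\epsilon\Gamma_a)$, again with the times generated by $y$. This function is a product of $N$ univariate conditional normal densities. The $i$th is a density in $y_i$ whose mean and variance depend only on $t_1,\ldots,t_i$ and $y_1,\ldots,y_{i-1}$, and hence only on $y_1,\ldots,y_{i-1}$. Integrating successively over $y_N,\ldots,y_1$ gives $\int p^\epsilon(y)dy=1$.

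For the same reason $\varphi(y;2\Gamma_f)$ integrates to one. A constant multiple of it dominates both $|y|^2p_f(y)$ and $|\partial p^\epsilon(y)/\partial\epsilon|$. Thus $Y$ has finite second moments, and we may differentiate $\int p^\epsilon(y)dy=1$ under the integral sign. At $\epsilon=0$ this gives (2.3). □

*Proof of Lemma 2.* Write $\rho(\lambda)=(\lambda-\lambda_1)(\lambda_2-\lambda)/|I|$. Outside $I$ we have $\rho\le0$. On $I$ we have $\rho\le|I|/4<1$ and $|\rho'|\le1$, and $\rho$ is at least half the distance to the nearer endpoint. Hence $\chi_{I,j}$ is smooth and supported inside $I$, on a set of measure at most $8\cdot2^{-j}$. In particular, $\sum_tw_{I,j}(t)=\chi_{I,j}(0)=0$.

If $\chi_{I,j}$ is not identically zero, then $2^j|I|\ge2$, so that $2^j|\rho''|\le4^j$. By the chain rule, the $q$th derivative of $\chi_{I,j}$ is bounded by $K2^{jq}$. Integration by parts gives

$$|w_{I,j}(t)|\le K2^{-j}\min\{1,(2^j/|t|)^q\}\le Kp_j(t).$$

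Finally, $\sum_{j=0}^J\chi_{I,j}^2$ is at most the indicator of $I$, and it equals one where $\rho\ge2^{-J}$. The rest of $I$ lies within $2^{1-J}$ of the endpoints, and has mass at most $2A(2/T)^\eta\le K/N$. □

*Proof of Lemma 3.* We use two standard facts (Boucheron, Lugosi and Massart (2013), Theorems 3.20 and 5.6). An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. It also exceeds its mean by more than $L\sqrt{2x}$ with probability at most $e^{-x}$, and similarly from below.

We first bound the covariance matrix of $(W_1,\ldots,W_T)$ by the large sieve argument of Gallagher (1967). Let $\hat c(\lambda)=\sum_{z=1}^Tc_ze^{iz\lambda}$ with $|c|=1$. Divide $[-\pi,\pi]$ into $2T$ intervals $E$ of length $\pi/T$. Each has $F(E)\le\pi A/N$, and

$$\max_E|\hat c|^2\le\frac T\pi\int_E|\hat c|^2+2\int_E|\hat c\,\hat c'| .$$

By Parseval's identity these maxima add up to at most $(2+4\pi)T$. Since $|\chi_{I,j}|\le1$,

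$$E\Big|\sum_zc_zW_z\Big|^2\le\int|\hat c|^2f\le KT/N .$$

Represent $(W_1,\ldots,W_T)$ as $\Lambda\zeta$, with $\zeta$ a real standard normal vector. For every unit vector $y$, the last bound gives $\|\Lambda y\|_2^2\le K/N$. Also $\max_z|(\Lambda y)_z|^2\le v$. Consequently $\|\Lambda y\|_4^4\le Kv/N$.

As functions of $\zeta$, the norms $\|W\|_2$ and $\|W\|_4$ therefore have Lipschitz constants at most $KN^{-1/2}$ and $K(v/N)^{1/4}$. Moreover, $E\|W\|_2^2=v$ and $E\|W\|_4^4\le3v^2$. The variance bound gives $|E\|W\|_2-\sqrt v|\le KN^{-1/2}$. Taking $x=6J$, we find that, except with probability $3e^{-6J}$,

$$\big|\,\|W\|_2-\sqrt v\,\big|\le K\sqrt{J/N},\qquad\|W\|_4^2\le K\big(v+J\sqrt{v/N}\big)\le K(v+J^2/N).$$

Since $J^2/N\le1/M$, these imply the first two inequalities in (3.2).

For the third, Jensen's inequality gives

$$\|Q\|_2^2\le\sum_tp_j(t)\,\|X_{\cdot+t}-X_\cdot\|_4^4 .$$

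Each difference $X_{\cdot+t}-X_\cdot$ is a filtered series with transfer function bounded by 2 and variance at most $K$. The preceding bounds apply to it uniformly in $t$. The fourth root of any finite part of the sum is therefore a seminorm of a Gaussian vector, with mean at most $K$ and Lipschitz constant at most $KN^{-1/4}$. Passing to the increasing limit, we obtain $\|Q\|_2^{1/2}\le K+K(J^2/N)^{1/4}\le K$ except with probability $e^{-6J}$.

There are at most $4^J(J+1)\le8^J$ pairs $(I,j)$. The total exceptional probability is thus at most $4\cdot8^Je^{-6J}\le2^{-2J}\le1/(2N)$. □

*Proof of Lemma 4.* For $0<x<1$ let $E_x=\{\lambda\in(0,\pi):\sqrt u<(1-x)\sqrt\ell\}$. Up to a null set, this is a disjoint union of at most $k$ intervals. By the triangle inequality in $\mathbb R^k$,

$$h_k(F,G)\ge\sqrt{F(E_x)}-\sqrt{G(E_x)}\ge\Big(\int_{E_x}\ell\Big)^{1/2}-\Big(\int_{E_x}u\Big)^{1/2}\ge x\Big(\int_{E_x}\ell\Big)^{1/2}.$$

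By Fubini's theorem,

$$\int_0^\pi(\sqrt\ell-\sqrt u)_+^2=\int_0^12x\Big(\int_{E_x}\ell\Big)dx .$$

Bound the inner integral by $\int_0^\pi\ell$ for $x\le N^{-1/2}$, and by $h_k^2(F,G)/x^2$ for larger $x$. This gives the assertion. □
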